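# Plant-Independent Fault Tolerant Stabilizability of Multi-Hop Control Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Multi-hop Control Network (MCN), data travel along several scheduled routes and are merged with static link weights. Routes of different delays create zeros, which move when links fail. Weights that keep these zeros off the poles of a given plant are known to exist. We ask when one choice of weights keeps *every* stabilizable plant stabilizable. We consider acyclic networks with positive weights and one slot per link per frame, discrete-time SISO plants, and permanent failures that preserve connectivity. The controller may depend on the plant and on the failure. When any number of links may fail, we characterize the networks that admit such weights and recognize them in polynomial time. When at most $k$ links may fail, recognition is NP-hard for every fixed $k\ge1$. Finally, if interference is described by a conflict graph of maximum degree $\Gamma-1$, some conflict-free schedule of period $O(\Gamma)$ always admits such weights.

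## 1. Introduction

A wireless control loop can survive the loss of a link in two ways. The network can reroute its traffic after the failure, or it can always use several routes and merge what arrives. The second option needs no reconfiguration of the relays, but it turns the network into a filter whose zeros may cancel unstable poles of the plant.

Di Benedetto, D'Innocenzo and Serra [1] studied this effect. Given a plant, they perturb the link weights so that no failure produces a cancellation. Their weights depend on the poles of the plant, and the network may retain unstable zeros. Such zeros limit performance even when they cancel nothing.

This paper reverses the quantifiers: **can the weights be fixed before the plant is known?** Section 3 shows that this is the same as asking whether static multi-path routing can achieve, after every failure, the same closed-loop maps as rerouting along the fastest surviving route.

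One might hope to succeed by attenuating the links that cause delay. However, a schedule assigns delays to *pairs* of consecutive links, whereas weights belong to single links. A network with twelve links already has no solution. There are also networks in which every choice of weights leaves, after some failure, a zero of exponentially large modulus.

We prove three results for the model of [1], recalled in Section 3.

Our first result (Section 4) concerns arbitrary failures. Plant-independent weights exist if and only if the failures that leave just two routes can be handled simultaneously. In that case all zeros, under all failures, can be brought arbitrarily close to the origin. A linear program of polynomial size decides the condition and returns the logarithms of the weights.

Our second result (Section 5) is that allowing fewer failures makes the decision harder. It is NP-hard for a single link failure, even with two slots per frame.

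Our third result (Section 6) treats the schedule as a design variable, under pairwise interference constraints. Plant-independent weights can always be obtained with a frame that is only a constant factor longer than the usual greedy coloring bound.

Section 7 applies the construction to the network of [1].

## 2. Related work

The design of [1] was extended to failure detection in [2], to MIMO plants in [3], and to malicious nodes in [4]. These works design the network for a given plant. The closest remedy that works for all plants is to give every route the same delay, as discussed in [5]. That paper notes that the frame may then become longer. Indeed, no bound in terms of local interference is possible (Section 6). The same paper optimizes the transient response of a given plant without failures, and casts this as a polynomial optimization problem. To our knowledge, the existence of plant-independent weights for a given schedule has not been studied.

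Networks in which static *forwarding rules* preserve reachability under all failures can be recognized in polynomial time [6]. No merging of signals, and hence no zeros, occur in that model. Schedules in which each node receives in consecutive slots were introduced in [7] to save energy in sensor networks. Section 6 uses a weaker requirement and allows an arbitrary conflict graph.

Several of our tools are borrowed. Theorem 1 is in the spirit of the Edge Theorem [8], although it concerns the existence of weights and does not use that theorem. Its inequalities form an inverse shortest path problem in the sense of [9]. Theorem 2 uses the two-token search of Perl and Shiloach [10]. Theorem 4 combines Rosenfeld's counting method [11, 12] with a moment argument in the style of [13].

## 3. Modeling of MCNs

We describe the network between controller and actuator. By duality, all results hold for the sensing network, with detectability in place of stabilizability.

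**Definition 1.** A *scheduled network* consists of a simple acyclic digraph $(V,E)$, a controller node $v_c$, an actuator node $v_u$, and a schedule $\sigma:E\to\{1,\dots,\Pi\}$. A *route* is a path from $v_c$ to $v_u$, and every link is assumed to lie on a route. A *weight function* is a map $W:E\to(0,\infty)$. The weight $W(\pi)$ of a path is the product of the weights of its links.

Data received in some slot can be forwarded within the same frame only in a later slot. Put $\tau(e,g)=1$ if $\sigma(g)\le\sigma(e)$, and $\tau(e,g)=0$ otherwise. The delay of a route $\rho=e_1\cdots e_n$, in frames, is
$$\delta(\rho)=1+\sum_{i=1}^{n-1}\tau(e_i,e_{i+1}).$$
For $\Pi=2$, this is the number of links minus the number of passages from slot 1 to slot 2.

A *failure* is a set $f\subseteq E$ of links that are permanently removed. We only consider failures under which some route survives. By [1, Proposition 1], the network then has transfer function
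$$G_f(z)=\sum_{\rho\cap f=\varnothing}W(\rho)\,z^{-\delta(\rho)} .$$
We denote by $d_f$ the least delay of a surviving route. The plant is a discrete-time SISO LTI system whose sampling time is one frame.

**Definition 2.** $W$ is *plant-independent* for a set $\mathcal F$ of failures if, for every $f\in\mathcal F$ and every stabilizable plant, the cascade of $G_f$ and the plant is stabilizable.

For a nonzero proper rational plant $P$ in minimal form, let $\mathcal T(G,P)$ be the set of closed-loop maps $GPC/(1+GPC)$, where $C$ ranges over the proper rational controllers that internally stabilize the cascade. Rerouting along a fastest surviving route corresponds to $G=z^{-d_f}$.

**Proposition 1.** *For each $f$ the following are equivalent:*

1. *$W$ is plant-independent for $\{f\}$;*
2. *$G_f$ has no zero $z\in\mathbb C$ with $|z|\ge1$;*
3. *$\mathcal T(G_f,P)=\mathcal T(z^{-d_f},P)$ for one, equivalently for every, nonzero plant $P$.*

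*Proof:* By the Hautus test, the cascade with a stabilizable plant is stabilizable if and only if $G_f$ vanishes at no unstable eigenvalue of the plant (cf. [1, Corollary 1]). Every complex number is an eigenvalue of some real controllable plant, so Conditions 1 and 2 are equivalent.

Under Condition 2, $z^{d_f}G_f$ and its inverse are stable and proper. Multiplying the controller by this function gives Condition 3 for every $P$.

Conversely, let $G_f(p)=0$ with $|p|\ge1$, and take any $P$. If $p$ is a pole of $P$, then $\mathcal T(G_f,P)$ is empty while $\mathcal T(z^{-d_f},P)$ is not. Otherwise, every element of $\mathcal T(G_f,P)$ is $G_fP$ times a stable function, so it vanishes at $p$ to higher order than $P$ does.

Write $z^{-d_f}P=N/M$ with $NX+MY=1$ over the stable proper functions. By the Youla parametrization [14], $\mathcal T(z^{-d_f},P)$ consists of the maps $N(X+MQ)$ with $Q$ stable and proper. Since $M(p)\ne0$, one of $Q=0$ and $Q=1$ gives a map with the same order at $p$ as $P$. So the two sets differ. ∎

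The next two examples show what can go wrong. A *diamond* is a pair of two-link paths with common ends. It is *mixed* if one branch lies in slot 1 and the other in slot 2. It is *neutral* if all four links lie in slot 1. A path through a chain of mixed diamonds is a word in $\{1,2\}$.

**Example 1.** Take a chain of three mixed diamonds. Let $a_1,a_2$ be the weights of the branches of the middle one. The routes $121$ and $212$ have delay 5, and the routes $111$ and $222$ have delay 6.

If only $121$ and $111$ survive, $G_f$ has a zero at $-a_1/a_2$. If only $212$ and $222$ survive, it has a zero at $-a_2/a_1$. Hence no weight function is plant-independent for all failures. □

**Example 2.** Join $v_c$ to $v_u$ by two internally disjoint chains, each consisting of five mixed diamonds followed by $m$ neutral ones. This uses $8m+40$ links. Fix any $W$. In chain $i$, let $S_i$ be the total weight of the $2^m$ paths through the neutral part, and let $s_i\le2^{-m}S_i$ be the least of these weights.

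The alternating words $12121$ and $21212$ are two frames faster than the constant words $11111$ and $22222$. Within each chain, the weights of the two alternating words have the same product as those of the two constant words.

Consider four failures of the following kind. One chain retains an alternating word and its lightest neutral path. The other retains a constant word and its whole neutral part. Choose them so that each of the four words of each chain is used once.

Each resulting $G_f$ has zeros $\pm\mathrm i\sqrt c$, where $c$ is the total slow weight divided by the fast weight. The product of the four values of $c$ is $(S_1S_2/s_1s_2)^2\ge2^{4m}$. So some failure produces non-real zeros of modulus at least $2^{m/2}$. □

**Remark 1.** Simultaneous transmissions are not the cause. Order the links by slot, break ties in reverse topological order of their tails, and give each link a slot of its own. No delay changes. Thus these examples, and Theorem 3 below, also apply to pure TDMA with period $|E|$.

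## 4. Plant-independent stabilizability under arbitrary failures

For a *length function* $w:E\to\mathbb R$, let $w(\pi)$ be the sum of the lengths of the links of $\pi$. Lengths give weights through $W=\theta^{w}$.

**Lemma 1.** *Let $0<\theta\le\varepsilon2^{-|E|}$, with $0<\varepsilon<1$, and let $W=\theta^w$. Suppose that some route $\rho_0$ surviving $f$ satisfies*
$$0\le\delta(\rho)-\delta(\rho_0)\le w(\rho)-w(\rho_0)\tag{1}$$
*for every surviving route $\rho$. Then all zeros of $G_f$ lie in $|z|<\varepsilon$.*

*Proof:* We have $d_f=\delta(\rho_0)$, and the constant term of $z^{d_f}G_f(z)$ is at least $W(\rho_0)$. Let $|z|\ge\varepsilon$. A route of delay $d_f+j$, with $j\ge1$, contributes a term of modulus at most $W(\rho_0)(\theta/\varepsilon)^j\le 2^{-|E|}W(\rho_0)$. There are fewer than $2^{|E|}$ routes, so these terms cannot cancel the constant term. ∎

**Definition 3.** A *detour* is a pair of routes $\rho=\alpha\pi\beta$ and $\rho'=\alpha\pi'\beta$, where $\pi\neq\pi'$ are paths with the same ends and no other common node. It is *slowing* if $\delta(\rho')>\delta(\rho)$.

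**Theorem 1.** *For a scheduled network the following are equivalent:*

1. *some weight function is plant-independent for the set of all failures;*
2. *some length function $w$ satisfies*
$$w(\rho')-w(\rho)\ \ge\ \delta(\rho')-\delta(\rho)\quad\text{for every slowing detour }(\rho,\rho');\tag{2}$$
3. *for every $\varepsilon\in(0,1)$, some weight function places all zeros of all the $G_f$ in $|z|<\varepsilon$.*

*If $w$ satisfies (2), then $W=\theta^w$ satisfies Condition 3 whenever $0<\theta\le\varepsilon2^{-|E|}$.*

*Proof:* (**1 ⇒ 2**) Take a slowing detour, put $j=\delta(\rho')-\delta(\rho)$, and let all links outside $\rho\cup\rho'$ fail. Exactly two routes survive, and the zeros of $G_f$ solve $W(\rho)z^j+W(\rho')=0$. Proposition 1 gives $W(\rho')<W(\rho)$. There are finitely many detours, so a large positive multiple of $-\log W$ satisfies (2).

(**2 ⇒ 3**) Fix $f$, and let $\rho_0$ be a surviving route of least length. Let $\rho$ be any surviving route. By acyclicity, $\rho_0$ and $\rho$ visit their common nodes in the same order. They therefore differ in pairs of internally disjoint segments $(\pi_1,\pi_1'),\dots,(\pi_m,\pi_m')$, with $\pi_i\subseteq\rho_0$ and $\pi_i'\subseteq\rho$.

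Replacing only $\pi_i$ by $\pi_i'$ in $\rho_0$ gives a surviving route. Hence
$$c_i:=w(\pi_i')-w(\pi_i)\ge0 .$$
Now make the replacements one after another, obtaining routes $\rho_0,\rho_1,\dots,\rho_m=\rho$. Each pair $(\rho_{i-1},\rho_i)$ is a detour. Its change of delay may depend on the earlier replacements, but its change of length is always $c_i$.

If the delay decreased at step $i$, then (2) applied to $(\rho_i,\rho_{i-1})$ would give $c_i\le-1$, which is impossible. If the delay increases, (2) bounds the increase by $c_i$. In all cases
$$0\le\delta(\rho_i)-\delta(\rho_{i-1})\le c_i .$$
Summing over $i$ gives (1), and Lemma 1 applies.

(**3 ⇒ 1**) This follows from Proposition 1. ∎

The best achievable bound on the moduli of the zeros thus has a gap: its infimum is either $0$ or at least $1$. Allowing negative weights would not enlarge the class of solvable networks, since the first implication applies to $|W|$.

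System (2) may have exponentially many inequalities, but it has a compact description.

**Theorem 2.** *The conditions of Theorem 1 can be decided in polynomial time, by a linear program with $O(|E|^2|V|^2)$ constraints. When they hold, an integer solution of (2) can be computed in polynomial time.*

*Proof:* Add a dummy link entering $v_c$ in slot $0$, and a dummy link leaving $v_u$ in slot $\Pi+1$. They change no delay, and they will serve only as the links $a$ and $b$ below.

Both sides of (2) depend only on $(a,\pi,\pi',b)$, where $a$ is the link preceding the two branches and $b$ is the link following them. Conversely, every such quadruple extends to a detour, because every link lies on a route and the graph is acyclic.

Fix a topological order $\prec$. Build a digraph $H$ whose nodes are *start*, *finish*, and the triples $(e,e',j)$ with $e,e'\in E$ and $|j|\le|V|$. A triple records the latest links of the two branches and their current difference of delay. The arcs are as follows, omitting those that violate the bound on $j$.

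* If distinct links $e,e'$ leave a node and $a$ enters it, join *start* to $(e,e',\tau(a,e')-\tau(a,e))$ at cost $w(e')-w(e)$.
* If $\mathrm{head}(e)\prec\mathrm{head}(e')$ and $g$ leaves $\mathrm{head}(e)$, join $(e,e',j)$ to $(g,e',j-\tau(e,g))$ at cost $-w(g)$.
* If $\mathrm{head}(e')\prec\mathrm{head}(e)$ and $g$ leaves $\mathrm{head}(e')$, join $(e,e',j)$ to $(e,g,j+\tau(e',g))$ at cost $w(g)$.
* If the heads coincide, $b$ leaves the common head, and $j^*=j+\tau(e',b)-\tau(e,b)>0$, join $(e,e',j)$ to *finish* at cost $-j^*$.

The digraph $H$ is acyclic and has $O(|E|^2|V|^2)$ arcs.

A path from *start* to *finish* traces two branches with common ends, and these are internally disjoint. To see this, take a node $x$ other than their first node, and consider the first moment at which a branch leaves $x$. The other branch is then already beyond $x$ and has not left $x$ earlier, so it never visits $x$.

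Conversely, every slowing detour is traced by such a path, by always extending the branch that is behind. The cost of the path is the left side of (2) minus the right side.

So (2) holds if and only if every path from *start* to *finish* has nonnegative cost. Delete the nodes lying on no such path; if there is no such path, (2) is vacuous. The condition is then equivalent to the existence of numbers $y(q)$ with
$$y(\textit{start})=y(\textit{finish})=0,\qquad y(q')\le y(q)+\text{cost}\quad\text{for every arc }q\to q' .$$
One direction follows by summing along a path. For the other, let $y(q)$ be the distance from *start* to $q$, for $q\neq\textit{finish}$.

These constraints are linear in $(w,y)$ with small integer coefficients, so they can be solved in polynomial time. Multiplying $w$ by a common positive denominator preserves (2). ∎

The algorithm returns the exponents $w(e)$, which have polynomially many bits. The weights $\theta^{w(e)}$ themselves may span a very large range.

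## 5. Plant-independent stabilizability under few failures

Let $\mathcal F_k$ be the set of failures of at most $k$ links. Two routes can no longer be isolated at will, and the equivalence with (2) is lost.

**Theorem 3.** *Fix $k\ge1$. For scheduled networks with $\Pi=2$, it is NP-hard to distinguish between the following cases:*

1. *for every $\varepsilon\in(0,1)$, some weight function places all zeros of all $G_f$, $f\in\mathcal F_k$, in $|z|<\varepsilon$;*
2. *for every weight function, some $G_f$ with $f\in\mathcal F_k$ has a real zero $z\le-1$.*

*In particular, it is NP-hard to decide whether plant-independent weights for $\mathcal F_k$ exist.*

*Proof:* Satisfiability is NP-complete for formulas in which each clause contains only positive or only negative literals [15]. We may assume that both kinds occur and that no clause is empty. After repeating clauses, we index the positive clauses $C_i$ and the negative clauses $D_i$ by the odd numbers $i<M$, where $M$ is even. Clauses are regarded as sets of variables.

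(**Construction**) A *wire* is a path with new inner nodes and all links in one slot. The network consists of the following parts.

* A *left spine* $v_c=l_M\to\dots\to l_0$ in slot 2, and a *right spine* $r_0\to\dots\to r_M=v_u$ in slot 1.
* For each variable $x$, a mixed diamond from $p_x$ to $q_x$, with branch $B_x^1$ in slot 1 and branch $B^2_x$ in slot 2. We add a link $l_0\to p_x$ in slot 2 and a link $q_x\to r_0$ in slot 1.
* For odd $i$, *clause wires* of $2i+1$ links: one from $l_i$ to $p_x$ in slot 1 for each $x\in C_i$, and one from $q_x$ to $r_i$ in slot 2 for each $x\in D_i$.
* For even $i$ with $0\le i\le M$, two *bypass wires* of $2i+3$ links in slot 1: one from $l_i$ to $r_0$, and one from $l_0$ to $r_i$.
* $k-1$ *spare wires* of two links in slot 1, from $v_c$ to $v_u$.

Put $K=2M+3$. The spare wires have delay $2<K$. Any other route leaves the left spine at some $l_i$ and joins the right spine at some $r_j$. If it uses a bypass, its delay is $K+i+j$.

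If it uses a diamond, it has $K+i+j+1$ links. It passes from slot 1 to slot 2 only when a positive clause wire is followed by $B^2_x$, or when $B^1_x$ is followed by a negative clause wire. Its delay is therefore $K+i+j$ plus the following entry.

| | $i$ odd, $j=0$ | $i=0$, $j$ odd | $i,j$ odd | $i=j=0$ |
|---|---|---|---|---|
| via $B_x^2$ | 0 | 1 | 0 | 1 |
| via $B_x^1$ | 1 | 0 | 0 | 1 |

(**A satisfiable formula gives Case 1**) Fix a satisfying assignment. We define an integer length function $w$, placing the length of each wire or branch on one of its links.

* $B^2_x$ and $B^1_x$ have lengths $0$ and $1$ if $x$ is true, and $1$ and $0$ if $x$ is false.
* A clause wire of index $i$ has length $i$ if its variable satisfies its clause, and $i+1$ otherwise.
* A bypass of index $i\ge2$ has length $i$. The two bypasses of index $0$ have length $-1$.
* Spare wires have length $-2$, and all remaining links have length $0$.

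We claim that, after at most $k$ link failures, some route survives and every shortest surviving route has the least delay.

This is clear if a spare wire survives. Otherwise, at most one link outside the spare wires has failed. If no spine link has failed, a bypass of index $0$ survives. The shortest routes use such a bypass and have the least delay $K$.

If $l_i\to l_{i-1}$ has failed, every surviving route has length at least $i$ and delay at least $K+i$. For even $i$, length $i$ is attained exactly by the bypass from $l_i$. For odd $i$, it is attained exactly by the routes from $l_i$ to $r_0$ through $B_x^2$, with $x\in C_i$ true. Such an $x$ exists, and all these routes have delay $K+i$. A failure on the right spine is symmetric, with $B^1_x$ and a false $x\in D_i$. This proves the claim.

Delays differ by less than $|V|$, so the length function $|V|w$ satisfies (1) for every $f\in\mathcal F_k$. Lemma 1 gives Case 1.

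(**An unsatisfiable formula gives Case 2**) We prove the contrapositive. Let $W$ be such that no $G_f$, $f\in\mathcal F_k$, vanishes on $(-\infty,-1]$. As $z\to-\infty$, the function $z^{d_f}G_f(z)$ tends to a positive number. Hence $(-1)^{d_f}G_f(-1)>0$.

Let $f_i$ consist of the link $l_i\to l_{i-1}$ and one link of each spare wire. Then $d_{f_i}=K+i$, so
$$\phi_i:=(-1)^{K+i}G_{f_i}(-1)>0\qquad(1\le i\le M).$$
For odd $i$, the difference $G_{f_i}-G_{f_{i+1}}$ is the sum over the routes that leave the left spine at $l_i$. Evaluate it at $-1$, multiply by $(-1)^{K+i}$, and use the table:
$$0<\phi_i+\phi_{i+1}=\sum_{x\in C_i}a_x\Big[b_x\big(W(B_x^2)-W(B_x^1)\big)-b_x'\big(W(B_x^2)+W(B_x^1)\big)\Big].$$
Here $a_x>0$ is the weight of the path from $v_c$ to $p_x$ that leaves the spine at $l_i$. The number $b_x>0$ is the weight of the path from $q_x$ to $v_u$ through $r_0$. The number $b_x'\ge0$ is the total weight of the other paths from $q_x$ to $v_u$. These carry a minus sign because all of them have odd $j$.

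It follows that $W(B^2_x)>W(B^1_x)$ for some $x\in C_i$. The same argument on the right spine gives $W(B^1_x)>W(B^2_x)$ for some $x\in D_i$. Declaring $x$ true exactly when $W(B^2_x)>W(B^1_x)$ therefore satisfies the formula. ∎

The period 2 is the smallest possible. For $\Pi=1$ the delay of a route is its number of links, and $w\equiv1$ satisfies (2).

## 6. Scheduling for plant-independent stabilizability

We now let the designer choose the schedule.

**Definition 4.** A node is *separated* if some cyclic interval of slots contains the slots of all its outgoing links and of none of its incoming links.

Such a node switches from receiving to transmitting at most once per frame.

**Proposition 2.** *Suppose that every node is separated or uses a single slot for all its outgoing links. Then (2) has a solution $w:E\to\{0,1,2\}$, computable in linear time.*

*Proof:* At each inner node, we claim that $\tau(e,g)$ depends only on the incoming link $e$ or only on the outgoing link $g$. This is clear if there is a single outgoing slot. If the cyclic interval is an ordinary interval $\{a,\dots,b\}$, then $\tau(e,g)=1$ exactly when $\sigma(e)>b$. Otherwise its complement is an ordinary interval $\{a,\dots,b\}$, and $\tau(e,g)=1$ exactly when $\sigma(g)<a$.

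Charge each value of $\tau$ to the link on which it depends. Let $w(e)$ be the sum of the charges that $e$ receives at its two ends. Then $\delta(\rho)=1+w(\rho)$ for every route, which gives (2). ∎

We describe interference by a symmetric *conflict* relation on links, in which links sharing a node always conflict. Let $N(e)$ consist of $e$ and the links that conflict with it, and put $\Gamma=\max_e|N(e)|$. A schedule is *conflict-free* if distinct conflicting links have different slots. Greedy coloring gives such a schedule of period $\Gamma$.

Equalizing the delays can cost far more. Take a route of $n\ge3$ links in parallel with a direct link, with conflicts only at shared nodes. Then $\Gamma=3$, yet equal delays force $\Pi\ge n$. Separation, in contrast, needs only $O(\Gamma)$ slots.

**Theorem 4.** *For every simple acyclic digraph and every conflict relation as above, there is a conflict-free schedule of period $200\,\Gamma$ in which all nodes are separated. This schedule admits weights that are plant-independent for all failures.*

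*Proof:* The second assertion follows from the first, by Proposition 2 and Theorem 1.

Put $\Pi=200\Gamma$. We give each node a phase $c(v)\in\mathbb Z_\Pi$ and the half-frame $I_v=\{c(v),\dots,c(v)+\Pi/2-1\}$. For a link $e=(u,v)$, let $\ell(e)$ be the cyclic distance between $c(u)$ and $c(v)$. Then $|I_u\setminus I_v|=\ell(e)$.

Call a phase assignment on $U\subseteq V$ *good* if, for each link $e$ inside $U$, at most $\ell(e)$ links $g\in N(e)$ inside $U$ have $\ell(g)\le\ell(e)$. This count includes $e$. Restrictions of good assignments are good.

(**Good phases suffice**) Given a good assignment on $V$, process the links in nondecreasing order of $\ell$. When $e=(u,v)$ is reached, at most $\ell(e)-1$ conflicting links have been scheduled. So some slot of $I_u\setminus I_v$ is free, and we give it to $e$. The resulting schedule is conflict-free, and $I_v$ separates each node $v$.

(**Good phases exist**) Let $Z(U)$ be the number of good assignments on $U$, with $Z(\varnothing)=1$. We prove by induction on $|U|$ that
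$$Z(U)\ge\tfrac{\Pi}{2}\,Z(U\setminus\{v\})\qquad(v\in U).\tag{3}$$
Choose a uniformly random good assignment on $U\setminus\{v\}$ and an independent uniform phase for $v$. We must show that the result fails to be good with probability at most $1/2$. All links below lie inside $U$. Call a link $g$ *$h$-short* if $\ell(g)<h$.

*Step 1: forests.* Let $F$ be a set of $n$ links that forms a forest when directions are ignored, and that touches $v$. Root each tree at a node other than $v$. The set $X$ of non-root nodes has $n$ elements and contains $v$.

Once the phases on $U\setminus X$ are fixed, at most $(2h)^n$ choices on $X$ make all links of $F$ $h$-short. By induction, $Z(U\setminus X)\le(2/\Pi)^{n-1}Z(U\setminus\{v\})$. The sample space has $\Pi\,Z(U\setminus\{v\})$ elements, so
$$\Pr[\text{all links of }F\text{ are }h\text{-short}]\le\tfrac12\,(4h/\Pi)^n.\tag{4}$$

*Step 2: witnesses.* Suppose the assignment is not good, and let $e$ violate the condition. Put $h=\ell(e)+1$. Then $N(e)$ contains at least $h$ links that are $h$-short, including $e$. One of them, say $g$, touches $v$, because the assignment is good on $U\setminus\{v\}$.

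Set $j=0$ if $h\le5$. Otherwise define $j$ by $(j+1)(j+2)\le h<(j+2)(j+3)$. An *$h$-witness* is a sequence $(g,e,g_1,\dots,g_j)$ of $h$-short links such that:

* $g$ touches $v$, $e\in N(g)$, and each $g_i\in N(e)$;
* the links are distinct, except that $e=g$ is allowed, and they form a forest.

A violation with parameter $h$ produces at least $(h/2)^j$ witnesses. Indeed, when $g_i$ is chosen, the current forest has at most $j+1$ links. At most $\binom{j+2}{2}\le h/2$ links belong to it or close a cycle with it, so at least $h/2$ choices remain.

*Step 3: summation.* At most $\Gamma$ links touch $v$. So there are at most $\Gamma^{j+1}$ candidate sequences with $e=g$, and at most $\Gamma^{j+2}$ with $e\ne g$. By (4), the expected number of $h$-witnesses is at most $\frac12[(h/50)^{j+1}+(h/50)^{j+2}]$. By Markov's inequality, a violation with parameter $h$ has probability at most
$$\tfrac12\big[h/50+(h/50)^2\big]\,25^{-j}.$$
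Each $j$ corresponds to at most $2j+5$ values of $h$, all smaller than $H_j=(j+2)(j+3)$. The total probability is therefore at most
$$\tfrac12\sum_{j\ge0}(2j+5)\big[H_j/50+(H_j/50)^2\big]\,25^{-j}.$$
The first term of the series is $0.672$. The ratio of consecutive terms is at most $\frac75\cdot\frac4{25}<\frac14$. So the series is less than $1$, which proves (3). In particular $Z(V)>0$. ∎

When only links sharing a node conflict, $\Gamma$ is less than twice the maximum degree. The period in Theorem 4 is then within a constant factor of that of any conflict-free schedule. We have not optimized the constant, and the proof establishes existence without giving an efficient algorithm.

## 7. Example: one weight function for all plants and failures

Consider the network of [1, Example 2] with the schedule $\eta^c_{\mathcal R}$. It has three routes of delay 1. It also has four routes of delay 2, each ending with $(v_5,v_7)$ or $(v_6,v_7)$.

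With the original weights, the failure $\{(v_2,v_7),(v_3,v_7)\}$ creates a zero at $-2$, which is a pole of the plant considered there. The repair in [1] increases the weight of $(v_4,v_7)$ from $0.2$ to $0.3$. This moves the zero to $-4/3$, where it is still unstable and would cancel the pole of a different plant.

Every node of this network transmits in a single slot, so Proposition 2 applies. It gives length $1$ to the links entering $v_5$ and $v_6$, and length $0$ to all others. Give these four links weight $\theta$ and the others weight $1$. For every failure,
$$G_f(z)=\frac{az+b\theta}{z^2},\qquad a\in\{0,\dots,3\},\quad b\in\{0,\dots,4\},$$
where $a$ and $b$ count the surviving fast and slow routes. If $a=0$ there is no finite zero. Otherwise any zero lies in $[-4\theta,0]$.

Thus any $\theta<1/4$ serves every stabilizable plant under every failure that leaves a route. By Proposition 1, the achievable closed-loop maps are exactly those of rerouting along a fastest surviving route.

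## 8. Conclusions

For acyclic MCNs with SISO plants and permanent link failures, the schedule determines whether the weights can be fixed before the plant is known. The question reduces to a linear program when any number of links may fail, and it is NP-hard when only one may fail. Under pairwise interference, a suitable schedule always exists with $O(\Gamma)$ slots.

Several questions remain open. We do not know whether the single-failure problem belongs to NP, whether (2) always has a polynomially bounded solution when it is feasible, or what the best constant in Theorem 4 is.
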